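\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ser}{\mathcal{S}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Shifts and reversals of Nash response maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p$ be the response map of a Nash system with finitely many input values. The transcendence degree of its observation algebra plays the role of the column rank of a Hankel matrix. We ask what happens to the rows, which are the shifts of $p$. They generate an algebra of finite transcendence degree if and only if $p$ is locally realized by an invariant system, with a Nash output, on a real algebraic group. The response to the reversed input has a local Nash realization if and only if the Lie algebra of $p$ is finite-dimensional, and the same holds for the response to the input applied twice. We also find all pairs of transcendence degrees which the observation algebras of $p$ and of its reversal can have. All realizations are local in time.
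\end{abstract}

\section{Introduction}

A Nash system is a control system whose vector fields and output map are analytic and semi-algebraic. Polynomial systems, rational systems and the power-law models of biochemistry with rational exponents are examples. Their realization theory was developed in \cite{NPS,NP}, following work on rational systems such as \cite{WS}. N\v{e}mcov\'a and Petreczky \cite{NP} work with the \emph{shifts} $p_u:u'\mapsto p(uu')$ of a response map $p$. They show that some shift has a local Nash realization exactly when the observation algebra of $p$ has finite transcendence degree $d$, and they compare this with the finite Hankel rank condition.

The Hankel matrix of $p$ has the entries $p(uu')$. The observation algebra is generated by derivatives of its columns. Its rows are the shifts. For a bilinear system both points of view give the same rank \cite{F74}, and transposing the system gives a realization of the response to the input read backwards. This suggests a question. \emph{How many algebraically independent shifts does the response map of a Nash system have, and when is there a transposed system?}

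To state the answer, let $p$ be the response map of a Nash system with finitely many input values. Let $s$ be the transcendence degree of the algebra generated by its shifts. Using the inverse input $\overleftarrow{u}$ of \cite{NP}, put
\[
p^\vee(u)=p(\overleftarrow{u}),\qquad p^{(2)}(u)=p(uu).
\]
Let $d^*$ be the transcendence degree of the observation algebra of $p^\vee$. Let $\g$ be the Lie algebra of $p$. For a semi-algebraically reachable and observable system, this is the Lie algebra generated by its vector fields. Our results are these.

\noindent
1) The number $s$ is finite if and only if $p$ is locally realized by an invariant system on a real algebraic group, with a Nash output. In that case $s=d^*$, and the group can be chosen of dimension at most $dd^*$.

\noindent
2) For a semi-algebraically reachable and observable system, $s$ is finite if and only if $\g$ is finite-dimensional and the flow maps are Nash near the initial state for small times.

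\noindent
3) If $\dim\g<\infty$, then $p^\vee$ and $p^{(2)}$ have local Nash realizations, given by an explicit procedure, and $\dim\g\le dd^*<\infty$. Otherwise $d^*=\infty$, and neither map has a local realization by any finite-dimensional analytic system.

\noindent
4) For non-constant $p$, the only restriction on the pair $(d,d^*)$ is that if one entry is $1$ and the other is finite, then the other is at most $3$.

For instance, take the power-law system $\dot x=u-x^q$, $y=x$, with two input values. Its shifts have finite transcendence degree, and its reversal is realizable, only for $q\in\{0,1,2\}$.

Result 1) is a theorem of Weierstrass type for non-commuting inputs. The classical theory treats maps on $\mathbb C^n$ with an algebraic addition theorem, see \cite{Vil,BVO}. We borrow its device of passing to the coefficients of a minimal polynomial, and we finish with Weil's theorem on birational group laws \cite{Weil}. Several related results start from a group or a geometric structure. Nash groups are locally algebraic \cite{HP}. A Galois criterion decides when a rational parallelism with centerless Lie algebra comes from an algebraic group \cite{BC}. Connected algebraic groups of automorphisms of an affine variety generate an algebraic group if their Lie algebras generate a finite-dimensional one \cite{KZ}; this is the closest analogue of 2). In 1), by contrast, no finite-dimensional group or Lie algebra is given in advance, and the orbit of the system may be transcendental.

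Concerning 3), the Lie rank and the Lie algebra of a generating series come from \cite{F83,Reu86}, and systems on Lie groups from \cite{Bro}. Clemente \cite{Cle} showed that the generating series of polynomial systems are closed under derivatives on both sides. Reversal symmetries and reciprocity of nonlinear systems are studied in \cite{GV,vdS}. A dimension count of product form appears in the theory of groups preserving a two-point function \cite{Mik}. We know of no earlier characterization of the Nash or polynomial response maps which have a realizable reversal, or whose shifts have finite transcendence degree.

Section \ref{sec:not} fixes the notation and Section \ref{sec:two} proves the product bound. Results 3) and 4) are proved in Sections \ref{sec:rev} and \ref{sec:pairs}, and results 1) and 2) in Section \ref{sec:shift}. The appendix states four classical theorems which we use.

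\section{Notation and terminology}\label{sec:not}

We refer to \cite{BCR} for Nash functions and to \cite{Reu} for free Lie algebras and the shuffle product. Algebras contain $\R$, and derivations and transcendence degrees are over $\R$.

A \emph{Nash system} $\Sigma=(X,f,h,x_0)$ with the set $U$ of input values consists of an open connected semi-algebraic set $X\subseteq\R^n$, Nash vector fields $f_\alpha$, $\alpha\in U$, a Nash map $h:X\to\R^r$ and a point $x_0\in X$. An \emph{analytic system} is defined in the same way, with analytic data on a finite-dimensional manifold.

A \emph{generalized input} is a sequence $u=(\alpha_1,t_1)\cdots(\alpha_k,t_k)$ with $\alpha_i\in U$ and $t_i\in\R$. It is an \emph{input} if all $t_i\ge0$. We call $\alpha_1,\dots,\alpha_k$ its \emph{pattern} and put $\overleftarrow u=(\alpha_k,-t_k)\cdots(\alpha_1,-t_1)$. With $f_\alpha^t$ denoting the flow of $f_\alpha$, let
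\[
f^u=f_{\alpha_k}^{t_k}\circ\cdots\circ f_{\alpha_1}^{t_1},\qquad p(u)=h(f^u(x_0)).
\]
This is the \emph{response map} of $\Sigma$. For a fixed pattern it is analytic on an open set of times $t\in\R^k$. This set is connected, since one can shrink $t_k,t_{k-1},\dots$ to zero in turn. A system \emph{locally realizes} a map $q$ if, for each pattern, its response agrees with $q$ for all small times.

\begin{assumption}
Throughout, $U$ is finite and $p$ is the response map of a Nash system $\Sigma$.
\end{assumption}

Let $\R\langle U\rangle$ be the free associative algebra on $U$, and $\Lie\subseteq\R\langle U\rangle$ the free Lie algebra. For a word $w=\alpha_1\cdots\alpha_k$, let $f_w$ be the differential operator $f_{\alpha_1}\cdots f_{\alpha_k}$, and extend this linearly. Then $f_\ell$ is a vector field for $\ell\in\Lie$. Let $\delta$ be the coproduct of $\R\langle U\rangle$, that is, the algebra morphism with $\delta\ell=\ell\otimes1+1\otimes\ell$ for $\ell\in\Lie$. The dual space $\Ser$ of $\R\langle U\rangle$, with the product dual to $\delta$, is the shuffle algebra. It is an integral domain. The formula
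\[
\tau_\Sigma^*(\varphi)(w)=f_w\varphi(x_0)
\]
defines an algebra morphism from analytic germs at $x_0$ to $\Ser$.

For a pattern, put $\gamma=e^{t_1\alpha_1}\cdots e^{t_k\alpha_k}$, a formal power series in $t$. The maps $c\mapsto c(\gamma)$ are algebra morphisms $\Ser\to\R[[t]]$, and together they separate the elements of $\Ser$. We also write $p$ for the \emph{generating series} $\tau^*_\Sigma(h)\in\Ser^r$. The Taylor series of $p(u)$ is then $p(\gamma)$. Thus local realization means equality of generating series.

The shift $p_u$ is identified with the series
\[
p_u(w)=f_wh(f^u(x_0)).
\]
For a fixed pattern, its coefficients are analytic on a common domain and have the Taylor series $p(\gamma w)$. Hence two analytic systems with the same generating series have the same shifts for small times. The same holds for the series $\tau_\Sigma^*(h\circ f^u)$, whose coefficients have the Taylor series $p(w\gamma)$.

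For $c\in\Ser$ define $c^\vee(\alpha_1\cdots\alpha_k)=(-1)^kc(\alpha_k\cdots\alpha_1)$. Let $c^{(2)}$ be the composition of $\delta$, concatenation and $c$. Then $c^\vee(\gamma)=c(\gamma^{-1})$ and $c^{(2)}(\gamma)=c(\gamma\gamma)$, so $p^\vee$ and $p^{(2)}$ are the generating series of the maps in the introduction. Put
\[
D_vc(w)=c(wv),\qquad E_vc(w)=c(vw).
\]
Every $D_v$ commutes with every $E_{v'}$, and $D_vD_{v'}=D_{vv'}$, $E_vE_{v'}=E_{v'v}$. For $\ell\in\Lie$, both $D_\ell$ and $E_\ell$ are derivations of $\Ser$. The algebra automorphism $c\mapsto c^\vee$ exchanges $D_\ell$ and $-E_\ell$.

\begin{definition}
The following subalgebras of $\Ser$ are generated by the components of the series shown, for all words $v,w$ and all inputs $u$ in the domain of $p$.
\[
\begin{array}{lll}
\text{algebra}&\text{generators}&\text{transcendence degree}\\ \hline
A_{obs}&D_wp&d\\
A_{dual}&E_vp&d^*\\
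A_{bi}&E_vD_wp&N\\
A_{sh}&p_u&s
\end{array}
\]
The \emph{Lie algebra of $p$} is $\g=\Lie/\mathfrak i$, where
\[
\mathfrak i=\{\ell\in\Lie\mid p(v\ell w)=0\text{ for all words }v,w\}.
\]
\end{definition}

Equivalently, $\mathfrak i$ is the kernel of the action $\ell\mapsto D_\ell$ on $A_{obs}$. We have $d\le\dim X$, and $A_{dual}$ is isomorphic to the observation algebra of $p^\vee$.

As in \cite{NP}, $\Sigma$ is \emph{semi-algebraically reachable} if $\tau_\Sigma^*$ is injective on the ring $\Na(X)$ of Nash functions. It is \emph{semi-algebraically observable} if $\Na(X)$ is algebraic over the algebra generated by the $f_wh_j$.

For a subalgebra $A\subseteq\Ser$, let $\overline A$ be the set of elements of $\Ser$ algebraic over $A$. We often use the following fact. If $z$ is algebraic over $\R(z_1,\dots,z_n)$ and $\partial$ is a derivation, then
\begin{equation}\label{eq:der}
\partial z\in\textstyle\sum_i\R(z,z_1,\dots,z_n)\,\partial z_i .
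\end{equation}
In particular, a derivation of $\Ser$ which preserves $A$ preserves $\overline A$. It also follows that if $\Sigma$ is semi-algebraically reachable and observable, then $\ell\in\mathfrak i$ if and only if $f_\ell=0$. In that case $\g$ is the Lie algebra generated by the $f_\alpha$.

\section{Two-sided derivatives}\label{sec:two}

\begin{proposition}\label{prop:jac}
For a subalgebra $A\subseteq\Ser$, the space of all $\ell\in\Lie$ with $c(\ell)=0$ for all $c\in A$ has codimension at most $\trdeg A$. In particular,
\[
\dim\{D_\ell p\mid\ell\in\Lie\}\le d^*,\qquad\dim\g\le N,
\]
and $E_\ell$ vanishes on $A_{obs}$ for all $\ell$ in a subspace of codimension at most $d$.
\end{proposition}

\begin{IEEEproof}
If the codimension is at least $n$, there are $c_1,\dots,c_n\in A$ and $\ell_1,\dots,\ell_n\in\Lie$ with $\det(c_j(\ell_i))\ne0$. This number is the value of $\det(D_{\ell_i}c_j)$ at the empty word, so $\det(D_{\ell_i}c_j)\ne0$. Suppose that $Q(c_1,\dots,c_n)=0$, with $Q\neq0$ of least degree. Applying the $D_{\ell_i}$ shows that all partial derivatives of $Q$ are relations too, a contradiction. Hence $\trdeg A\ge n$.

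For the consequences, take $A=A_{dual},A_{bi},A_{obs}$ in turn. In the last case use $E_\ell c(w)=D_wc(\ell)$.
\end{IEEEproof}

The next proof uses a ranking of derivatives, as in differential algebra \cite{Kol}.

\begin{theorem}\label{thm:prod}
If $d^*<\infty$, then $\dim\g\le N\le dd^*$.
\end{theorem}

\begin{IEEEproof}
If $d^*=0$, then $p$ is constant by \eqref{eq:der}, and the claim is trivial. Let $d^*\geq1$.

Choose a basis $\ell_1,\ell_2,\dots$ of $\Lie$. For a finitely supported multi-index $a$ put $E^a=E_{\ell_1}^{a_1}E_{\ell_2}^{a_2}\cdots$, and let $e_i$ be the $i$th unit multi-index. By the Poincar\'e--Birkhoff--Witt theorem, each $E_v$ is a linear combination of the $E^a$, and
\begin{equation}\label{eq:pbw}
E_{\ell_i}E^a-E^{a+e_i}\in\operatorname{span}\{E^b\mid |b|\le|a|\}.
\end{equation}
Order the pairs $(a,j)$, $1\le j\le r$, first by $|a|$, then by the last entry in which the multi-indices differ, and then by $j$. This is a well-order, and adding $e_i$ preserves it. Call $(a,j)$ \emph{free} if $E^ap_j$ is transcendental over the $E^bp_k$ with $(b,k)<(a,j)$. The free pairs give a transcendence basis of $A_{dual}$, so there are $d^*$ of them.

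By \eqref{eq:der} and \eqref{eq:pbw}, if $(a,j)$ is not free, then neither is $(a+e_i,j)$. Let $B$ be the set of multi-indices which occur in free pairs. It has at most $d^*$ elements, and with $a$ it contains every $b$ such that $b\le a$ entrywise.

Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be a transcendence basis of $A_{obs}$. Let $C$ be the algebra generated by the $E^a\varphi_i$, $a\in B$, so that $\trdeg C\le dd^*$. We claim that
\[
E^ac\in\overline C\qquad(a\in B,\ c\in A_{obs}).
\]
This is clear for $a=0$. For $a\ne0$, take a polynomial $Q(Y,Z)$ with $Q(c,\varphi)=0$ and $\partial_YQ(c,\varphi)\ne0$. Apply $E^a$ to the relation, using the Leibniz rule
\[
E^a(cc')=\sum_{b\le a}\binom ab E^bc\,E^{a-b}c'.
\]
It shows that $\partial_YQ(c,\varphi)E^ac$ is a polynomial in the $E^b\varphi_i$ with $b\le a$ and the $E^bc$ with $b\le a$, $b\ne a$. The claim follows by induction on $|a|$.

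The elements in the claim generate an algebra between $C$ and $\overline C$ which is stable under every $D_\alpha$. Hence $\overline C$ is stable under every $D_\alpha$. It contains a transcendence basis of $A_{dual}$, hence $A_{dual}$, hence $A_{bi}$. Thus $N\le dd^*$. The other inequality is in Proposition \ref{prop:jac}.
\end{IEEEproof}

Both inequalities are equalities for a bilinear system on $\R^n$ whose matrices generate $\mathfrak{gl}_n$, with $x_0\neq0$ and a non-zero scalar linear output. There $d=d^*=n$ and $\dim\g=n^2$.

\section{Reversed and repeated inputs}\label{sec:rev}

We denote the class of $\ell\in\Lie$ in $\g$ by $\bar\ell$.

\begin{procedure}\label{proc}
Suppose that $\dim\g=m<\infty$.
\begin{enumerate}
\item Choose $\ell_1,\dots,\ell_m\in\Lie$ whose classes form a basis of $\g$. For $\xi=\sum\xi_i\bar\ell_i$ put $F(\xi)=\sum\xi_if_{\ell_i}$.
\item Take the states $(x,M)\in X\times\operatorname{End}(\g)$, the initial state $(x_0,I)$ and the output $h(x)$.
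\item To realize $p^\vee$, assign to $\alpha\in U$ the dynamics
\[
\dot x=-F(M\bar\alpha)(x),\qquad\dot M=M\ad\bar\alpha .
\]
\item To realize $p^{(2)}$, assign to $\alpha\in U$ the dynamics
\[
\dot x=F(\bar\alpha+M\bar\alpha)(x),\qquad\dot M=-(\ad\bar\alpha)M .
\]
\end{enumerate}
\end{procedure}

Since $\Sigma$ need not be minimal, $F$ need not preserve brackets. We therefore compare $\Sigma$ with a system on a connected Lie group $G$ with Lie algebra $\g$. For $\xi\in\g$, let $D_\xi$ be the left-invariant and $E_\xi$ the right-invariant vector field on $G$ with the value $\xi$ at $1$. The system with the vector fields $D_{\bar\alpha}$ and the initial state $1$ reaches the state
\[
\rho(u)=\exp(t_1\bar\alpha_1)\cdots\exp(t_k\bar\alpha_k).
\]
Write $\rho^*$ for its map $\tau^*$. It is injective, because the $\bar\alpha$ generate $\g$. It carries $D_{\bar\ell},E_{\bar\ell}$ to $D_\ell,E_\ell$.

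\begin{proposition}\label{prop:lift}
If $\dim\g<\infty$, then $p=\rho^*P$ for an analytic map $P:\Omega\to\R^r$ on a connected open neighborhood $\Omega$ of $1$ in $G$.
\end{proposition}

\begin{IEEEproof}
For small $t\in\R^m$ define
\[
P(\exp t_1\bar\ell_1\cdots\exp t_m\bar\ell_m)=h(f_{\ell_m}^{t_m}\circ\cdots\circ f_{\ell_1}^{t_1}(x_0)).
\]
Comparing Taylor coefficients, we see that $\rho^*P$ and $p$ agree on the monomials $\ell_1^{a_1}\cdots\ell_m^{a_m}$. Both vanish on the two-sided ideal generated by $\mathfrak i$. The quotient by this ideal is the enveloping algebra of $\g$, and the monomials span it.
\end{IEEEproof}

Whenever $\dim\g<\infty$, we identify analytic germs at $1\in G$ with their images under $\rho^*$. Then $A_{obs}$, $A_{dual}$ and $A_{bi}$ are algebras of analytic functions on $\Omega$.

\begin{theorem}\label{thm:proc}
Procedure \ref{proc} yields local Nash realizations of $p^\vee$ and $p^{(2)}$. They are polynomial if $\Sigma$ is polynomial.
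\end{theorem}

\begin{IEEEproof}
Only the realization property needs proof. Consider two systems with a $\g$-valued input $\xi$. One is $\dot x=F(\xi)(x)$, $x(0)=x_0$, with output $h$. The other is $\kappa^{-1}\dot\kappa=\xi$ on $G$, $\kappa(0)=1$, with output $P$. Both have the Chen--Fliess coefficients $p(\ell_{i_1}\cdots\ell_{i_k})$. By Theorem \ref{app:fliess}, their outputs agree for bounded $\xi$ and small times.

Let $g(t)$ be the trajectory in $G$ of a piecewise-constant input, so that $g^{-1}\dot g=\bar\alpha$ while the input has the value $\alpha$. In step 3) we have $M=\Ad g$, and $\kappa=g^{-1}$ satisfies $\kappa^{-1}\dot\kappa=-M\bar\alpha$. In step 4) we have $M=\Ad g^{-1}$, and $\kappa=g^2$ satisfies $\kappa^{-1}\dot\kappa=\bar\alpha+M\bar\alpha$. The outputs are therefore $P(\rho(u)^{-1})=p(\overleftarrow u)$ and $P(\rho(u)^2)=p(uu)$.
\end{IEEEproof}

\begin{theorem}\label{thm:rev}
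The following are equivalent.
\begin{itemize}
\item[(i)] $\dim\g<\infty$.
\item[(ii)] $p^\vee$ has a local Nash realization.
\item[(iii)] $p^{(2)}$ has a local Nash realization.
\item[(iv)] $p^\vee$ or $p^{(2)}$ has a local analytic realization.
\item[(v)] $d^*<\infty$.
\item[(vi)] The space $\{D_\ell p\mid\ell\in\Lie\}$ is finite-dimensional.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:proc}, (i) implies (ii) and (iii), and each of these implies (iv). Also (ii) implies (v), which implies (vi) by Proposition \ref{prop:jac}. Two implications remain.

\emph{(vi)$\Rightarrow$(i).} The elements $c\in A_{obs}$ for which $\{D_\ell c\mid\ell\in\Lie\}$ is finite-dimensional form a subalgebra. It is stable under $D_\alpha$, because
\[
D_\ell D_\alpha c=D_\alpha D_\ell c+D_{[\ell,\alpha]}c .
\]
So it equals $A_{obs}$. Since $d<\infty$, a subspace of finite codimension in $\Lie$ annihilates a transcendence basis of $A_{obs}$. By \eqref{eq:der}, this subspace lies in $\mathfrak i$.

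\emph{(iv)$\Rightarrow$(vi).} If a series $q$ has an analytic realization, then $E_\ell q=0$ whenever the vector field of $\ell$ vanishes at the initial state. This holds on a subspace of finite codimension. For $q=p^\vee$ we obtain (vi), since $E_\ell(p^\vee)=-(D_\ell p)^\vee$.

Now let $p^{(2)}$ have an analytic realization. Then $E_\ell p=0$ and $E_\ell(p^{(2)})=0$ on a subspace $V_0\subseteq\Lie$ of finite codimension. For any $\ell\in\Lie$ put $q_\ell=E_\ell(p^{(2)})-(E_\ell p)^{(2)}$. Since $p^{(2)}(\ell\gamma)=p(\ell\gamma\gamma)+p(\gamma\ell\gamma)$, we have
\[
q_\ell(\gamma)=p(\gamma\ell\gamma),
\]
and $q_\ell=0$ for $\ell\in V_0$. We extend this vanishing to an ideal of finite codimension.

Let $K$ be the fraction field of $A_{obs}$. Its derivations form a $K$-space of dimension $d$. Choose a subspace $V\subseteq V_0$ of finite codimension for which the $K$-span $\mathcal D$ of the $D_\ell$, $\ell\in V$, has the least dimension. For $\alpha\in U$, the subspace $\{\ell\in V\mid[\alpha,\ell]\in V\}$ has finite codimension, so it also spans $\mathcal D$. Hence $[D_\alpha,\mathcal D]\subseteq\mathcal D$. Thus
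\[
\mathfrak j=\{\ell\in\Lie\mid D_\ell\in\mathcal D\}
\]
is an ideal of $\Lie$ containing $V$.

Let $\ell\in\mathfrak j$. On $A_{obs}$ we have $cD_\ell=\sum c_iD_{\ell_i}$ with $\ell_i\in V$, $c,c_i\in A_{obs}$ and $c\ne0$. Apply this to $D_wp$ and evaluate at $\gamma$:
\[
c(\gamma)\,p(\gamma\ell w)=\textstyle\sum_ic_i(\gamma)\,p(\gamma\ell_iw).
\]
By linearity we may replace $w$ by $\gamma$. This gives $cq_\ell=\sum c_iq_{\ell_i}=0$, so $q_\ell=0$.

For $\ell\in\mathfrak j$, the power series $\gamma\ell\gamma^{-1}$ has its coefficients in $\mathfrak j$. Consequently,
\[
(D_\ell p)^{(2)}(\gamma)=p(\gamma\gamma\ell)=p\bigl(\gamma(\gamma\ell\gamma^{-1})\gamma\bigr)=0 .
\]
The map $c\mapsto c^{(2)}$ is injective. Indeed, $c^{(2)}(\lambda^n)=2^nc(\lambda^n)$ for $\lambda\in\Lie$, and these powers span $\R\langle U\rangle$ by the symmetrized Poincar\'e--Birkhoff--Witt theorem. Hence $D_\ell p=0$ for all $\ell\in\mathfrak j$, which gives (vi).
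\end{IEEEproof}

Changing the signs of the vector fields turns a realization of $p^\vee$ into one of $u\mapsto p((\alpha_k,t_k)\cdots(\alpha_1,t_1))$. So the mirror image of the generating series of a polynomial system comes from a polynomial system exactly when $\dim\g<\infty$.

\section{The possible transcendence degrees}\label{sec:pairs}

The map $p$ is constant if and only if $d=0$, and if and only if $d^*=0$.

\begin{theorem}\label{thm:pairs}
As $p$ ranges over the non-constant response maps of Nash systems with finite sets of input values, the pair $(d,d^*)$ takes exactly the following values:
\begin{itemize}
\item[(i)] $(1,1)$, $(1,2)$, $(1,3)$, $(2,1)$, $(3,1)$;
\item[(ii)] $(a,b)$ for all integers $a,b\ge2$;
\item[(iii)] $(a,\infty)$ for all integers $a\ge1$.
\end{itemize}
Each value occurs with a scalar output.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:rev}, the set of finite pairs is symmetric. To exclude the other pairs it suffices to show that $d=1$ and $\dim\g<\infty$ imply $d^*\le3$.

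On $G$ we have $D_\xi\varphi(g)=E_{\Ad(g)\xi}\varphi(g)$. Let $R$ be the algebra generated by the matrix entries of $\Ad(g)^{\pm1}$. The algebra generated by $A_{obs}$ and $R$ is stable under all $E_\xi$, so it contains $A_{dual}$. If $\dim\g=1$, then $R=\R$ and $d^*\le1$.

Let $\dim\g\ge2$ and choose a non-constant $\varphi\in A_{obs}$. By \eqref{eq:der}, the map $\xi\mapsto D_\xi\varphi$ is injective. Each $D_\xi\varphi$ is algebraic over $\varphi$. So near a general point of $\Omega$ we can write $D_\xi\varphi=v_\xi(\varphi)$, with $v_\xi$ analytic on an interval. This represents $\g$ faithfully by vector fields on an interval. By Theorem \ref{app:lie}, $\g$ is $\mathfrak{sl}_2(\R)$ or the non-abelian algebra of dimension $2$. Thus $\trdeg R\le\dim\operatorname{Aut}\g\le3$.

By Proposition \ref{prop:jac}, $E_\xi\varphi=\lambda(\xi)\psi$ for a linear form $\lambda$ and a function $\psi$. For linearly independent $\xi,\eta\in\g$, the non-constant function
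\[
\frac{D_\xi\varphi}{D_\eta\varphi}=\frac{\lambda(\Ad(g)\xi)}{\lambda(\Ad(g)\eta)}
\]
lies in the fraction fields of both $A_{obs}$ and $R$. Hence $A_{obs}$ is algebraic over $R$, and $d^*\le3$.

We turn to examples, all with initial state $0$. In each of them the Lie algebra spans the tangent space, so $\tau^*_\Sigma$ is injective.

For $k\ge1$ and $n\geq0$, take the vector fields $\partial_x$, $x^k\partial_y$, $\partial_{z_1},\dots,\partial_{z_n}$ and the output $h=y+\sum z_i^2$. The functions $f_wh$ generate all polynomials, so $d=n+2$. The functions $f_\ell h$ span the space with the basis $1,x,\dots,x^k,z_1,\dots,z_n$, so $d^*\ge n+k+1$ by Proposition \ref{prop:jac}. Let $I_j$ be the integral of $x^j$ over the times at which the second vector field acts. Solving the equations from an arbitrary initial state shows that all shifts lie in the span of
\[
1,\ p,\ I_0,\dots,I_{k-1},\ z_1,\dots,z_n .
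\]
So do their derivatives $E_vp$ with respect to the switching times. Hence $d^*=n+k+1$. With the symmetry, this gives (ii).

Next take the vector fields $x^j\partial_x$, $0\le j\le k$, on $\R$ and $h=x$. Then $d=1$ and $d^*\ge k+1$. For $k=0$ and $k=2$ equality follows from the first part of the proof. For $k=1$ it holds because the output is an affine function of the initial state. This gives (i). For $k=3$ the Lie algebra contains all $x^j\partial_x$, so $d^*=\infty$. Adding the variables $z_i$ as before gives (iii).
\end{IEEEproof}

\section{Shifts and algebraic groups}\label{sec:shift}

\begin{definition}
Let $\GG$ be an algebraic group over $\R$, not necessarily linear. An \emph{invariant Nash system on $\GG$} has a neighborhood of $1$ in $\GG(\R)$ as its state-space, left-invariant vector fields, the initial state $1$ and a Nash output map.
\end{definition}

In regular local coordinates at $1$, this is a Nash system in the sense of Section \ref{sec:not}.

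\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{itemize}
\item[(i)] $s<\infty$.
\item[(ii)] $p$ is locally realized by an invariant Nash system on a real algebraic group.
\end{itemize}
If they hold, then $s=d^*$, and the least dimension of a group in (ii) is $N\le dd^*$. If $\Sigma$ is semi-algebraically reachable and observable, they are also equivalent to:
\begin{itemize}
\item[(iii)] The $f_\alpha$ generate a finite-dimensional Lie algebra, and there is a ball around $x_0$ on which $f_\alpha^t$ is a Nash map for every $\alpha\in U$ and every sufficiently small $t\in\R$.
\end{itemize}
\end{theorem}

We need three preparatory statements. The first is the determinant argument used for separately algebraic functions \cite[Ch.~IX]{BM}.

\begin{proposition}\label{prop:baire}
Let $T$ be a connected analytic manifold and $J$ a set. Let $m_1,m_2,\dots:T\times J\to\R$ be analytic in the first argument. Suppose that the functions $m_i(t,\cdot)$ are linearly dependent for each $t$ in a non-empty open set. Then they are dependent for every $t\in T$. Moreover, there is a finite relation $\sum c_i(t)m_i(t,j)=0$ on $T\times J$, in which the $c_i$ are not all zero and belong to the algebra generated by the functions $m_i(\cdot,j)$.
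\end{proposition}

\begin{IEEEproof}
The first $n$ functions are dependent at $t$ exactly when all $n\times n$ minors $\det(m_i(t,j_k))$ vanish. By Baire's theorem, for some $n$ this holds on a non-empty open set, and hence on $T$. The first $n$ rows of the matrix $(m_i(\cdot,j))$ are then dependent over the integral domain generated by its entries.
\end{IEEEproof}

\begin{corollary}\label{cor:fam}
Let $A\subseteq\Ser$ be a subalgebra with a finite transcendence basis $\psi$. Let $c_t\in\Ser$, $t\in T$, have coefficients $c_t(w)$ analytic on a connected manifold $T$. Suppose that $c_t\in\overline A$ for all $t$ in a non-empty open set. Then:
\begin{itemize}
\item[(a)] $c_t\in\overline A$ for all $t\in T$;
\item[(b)] $Q(t;c_t,\psi)=0$ for all $t$, where $Q(t;Y,Z)$ is a non-zero polynomial in $Y,Z$ with coefficients in the algebra generated by the functions $t\mapsto c_t(w)$;
\item[(c)] if $T$ is open in $\R^k$, all partial derivatives of $c_t$ lie in $\overline A$ for all $t\in T$.
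\end{itemize}
\end{corollary}

\begin{IEEEproof}
For (a) and (b), apply Proposition \ref{prop:baire} to the monomials in $c_t$ and $\psi$, with $J$ the set of words.

For (c), choose a non-zero relation $Q$ with analytic coefficients and of least degree in $Y$. This degree is positive, and $\partial_YQ(t;c_t,\psi)\ne0$ on a non-empty open set. Differentiating the relation gives $\partial_{t_i}c_t\in\overline A$ on that set, and then everywhere by (a). Now iterate.
\end{IEEEproof}

The next proposition is the reason why no shift is needed in Theorem \ref{thm:main}(ii). It rests on the invariance of singular loci under derivations, an idea which goes back to \cite{Sei}.

\begin{proposition}\label{prop:reg}
Let $\Sigma_1,\Sigma_2$ be Nash systems with input values in $U$, and let $y=(y_1,\dots,y_n)$ be the state coordinates of $\Sigma_2$. Suppose that the $\tau^*_{\Sigma_2}(y_i)$ are algebraically independent. Let $\eta$ be a Nash germ at the initial state of $\Sigma_1$ such that $\tau^*_{\Sigma_1}(\eta)$ is algebraic over them. Then $\tau^*_{\Sigma_1}(\eta)=\tau^*_{\Sigma_2}(H)$ for a Nash germ $H$ at the initial state of $\Sigma_2$.
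\end{proposition}

\begin{IEEEproof}
Run both systems with the same input. Let $f_\alpha$ be the vector fields of this product system, $z_0$ its initial state, and $\Na$ the ring of Nash germs at $z_0$. The kernel $I\subseteq\Na$ of $\tau^*$ is a prime ideal stable under the $f_\alpha$. Put $R=\Na/I$. By the definition of $I$, every non-zero ideal of $R$ stable under the $f_\alpha$ has an element which does not vanish at $z_0$.

The Lie derivatives along the $f_\alpha$ act on the free $R$-module of $1$-forms with coefficients in $R$. Let $W$ be a stable submodule of rank $k$. The coefficients of all products $\omega_1\wedge\cdots\wedge\omega_k$, $\omega_i\in W$, generate a non-zero stable ideal. Hence
\begin{equation}\label{eq:rank}
\dim\{\omega(z_0)\mid\omega\in W\}=\operatorname{rank}W .
\end{equation}

Apply \eqref{eq:rank} to the module generated by $dI$, say of rank $k$. We obtain Nash coordinates $(\varphi_1,\dots,\varphi_k,z)$ at $z_0$ with $\varphi_i\in I$. For $\varphi\in I$, the form $d\varphi\wedge d\varphi_1\wedge\cdots\wedge d\varphi_k$ vanishes modulo $I$, so $\partial\varphi/\partial z_j\in I$ for all $j$. Repeating this, we see that all $z$-derivatives of $\varphi$ vanish at $z_0$. Thus $I$ is the ideal of the Nash manifold germ $Z=\{\varphi_1=\cdots=\varphi_k=0\}$. The $f_\alpha$ are tangent to $Z$, and $R$ is the ring of Nash germs on $Z$.

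Now work on $Z$, where \eqref{eq:rank} holds by the same argument. The forms $dy_i$ generate a stable module, because $f_\alpha y_i$ is a function of $y$. Its rank is $n$, because the $y_i$ are algebraically independent Nash germs on $Z$. By \eqref{eq:rank}, $y$ extends to a system of coordinates $(y,z')$ on $Z$. The germ $\eta|_Z$ is algebraic over $\R(y)$, so it does not depend on $z'$. Hence $\eta-H(y)\in I$ for a Nash germ $H$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We use an intermediate condition, in which $P$ and $\Omega$ are as in Proposition \ref{prop:lift}.
\begin{itemize}
\item[(R)] $\dim\g<\infty$, and the germs $g\mapsto P_j(gg')$ at $1$ are algebraic over $A_{obs}$ for all $j$ and all $g'$ in a non-empty open subset of $\Omega$.
\end{itemize}
Step 1 shows that (i) implies (R). Steps 2--5 show that (R) implies (ii).

\emph{Step 1: from rows to columns.}
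Assume (i). For each pattern, apply Corollary \ref{cor:fam} to the components of $p_u$, with $A=A_{sh}$. By (a), they lie in $\overline{A_{sh}}$ for generalized inputs as well. By (c), so do the components of
\[
E_{\alpha_1\cdots\alpha_k}p=\partial_{t_1}\cdots\partial_{t_k}p_u\big|_{t=0}.
\]
Thus $d^*\le s$, and $\dim\g<\infty$ by Theorem \ref{thm:prod}.

For small times, $p_u$ is the germ $P(\rho(u)\,\cdot)$. By Theorem \ref{app:krener}, these points $\rho(u)$ cover a non-empty open subset of $\Omega$. The family $P_j(g\,\cdot)$, $g\in\Omega$, has the coefficients $D_wP_j(g)$, which belong to $A_{obs}$. By Corollary \ref{cor:fam}(a), all its members lie in $\overline{A_{sh}}$. So the germs $P_j(g\,\cdot)$ generate an algebra of finite transcendence degree. Let $\psi$ be a transcendence basis of it.

Corollary \ref{cor:fam}(b) now gives, near $(1,1)$, a relation
\[
\textstyle\sum_iq_i(g,g')P_j(gg')^i=0,\qquad q_i\in A_{obs}\otimes\R[\psi],
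\]
in which not all $q_i$ are zero. For $g'$ in a dense open subset of a neighborhood of $1$, not all $q_i(\cdot,g')$ are zero. This proves (R).

\emph{Step 2: an algebraic addition theorem.}
Assume (R). By Theorems \ref{thm:rev} and \ref{thm:prod}, $d^*$ and $N$ are finite. The family $P_j(\cdot\,g')$ has the coefficients $E_wP_j(g')$, which belong to $A_{dual}$. By Corollary \ref{cor:fam}(b),
\begin{equation}\label{eq:aat}
P_j(gg')\ \text{ is algebraic over }\ A_{obs}\otimes A_{dual}.
\end{equation}
Fixing a general $g$ near $1$ shows that $P_j(g\,\cdot)\in\overline{A_{dual}}$. By Corollary \ref{cor:fam}(a), this holds for all $g\in\Omega$. It therefore holds for the shifts with small times, and by (a) again for all shifts. Hence $s\le d^*$. With Step 1, we get $s=d^*$.

Let $\Lambda$ be the fraction field of $A_{bi}$. It is finitely generated. Indeed, if $\zeta$ is a transcendence basis, then by \eqref{eq:der} the field generated by $\zeta$, $P$ and all $D_\alpha\zeta$, $E_\alpha\zeta$ is stable under the $D_\alpha$ and $E_\alpha$, so it equals $\Lambda$.

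Choose a connected symmetric open neighborhood $O$ of $1$ such that all products of three elements of $O$ lie in $\Omega$. For $k=2,3$, let $\Lambda_k$ be the fraction field of $A_{bi}^{\otimes k}$, viewed as a field of meromorphic functions of $k$ variables in $O$. Apply $E_v$ in the variable $g$ and $D_w$ in the variable $g'$ to \eqref{eq:aat}. These operators preserve $\Lambda_2$. By \eqref{eq:der}, $\varphi(gg')$ is algebraic over $\Lambda_2$ for every $\varphi\in A_{bi}$. Using this twice, we find that $\varphi\circ\pi$ is algebraic over $\Lambda_3$, where $\pi(g_1,g_2,g_3)=g_1g_2g_3$.

\emph{Step 3: a field stable under translations.}
Let $\Lambda_0$ consist of those $\varphi\in\Lambda$ for which the germ $\varphi(g_1\,\cdot\,g_3)$ belongs to $\Lambda$ for all $g_1,g_3$ sufficiently near $1$. This is a subfield, so it is finitely generated. With each element it contains all its sufficiently small translates. We show that $\Lambda$ is algebraic over $\Lambda_0$.

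Consider the vector fields
\[
D_\xi^{(1)}-E_\xi^{(2)},\qquad D_\xi^{(2)}-E_\xi^{(3)}\qquad(\xi\in\g),
\]
where the superscript indicates the variable. They preserve $A_{bi}^{\otimes3}$ and span the tangent spaces of the fibers of $\pi$. Let $\varphi\in A_{bi}$. These vector fields annihilate $\varphi\circ\pi$. By minimality, they annihilate each coefficient $c$ of its monic minimal polynomial over $\Lambda_3$.

Write $c=a/b$ with $a,b\in A_{bi}^{\otimes3}$. Then $\partial a=c\,\partial b$ for every composition $\partial$ of the above vector fields. Each slice $\{g_1\}\times O\times\{g_3\}$ is transversal to the fibers of $\pi$. Since $b\ne0$ is analytic, some $\partial b$ does not vanish identically on a given slice. The restriction of $c=\partial a/\partial b$ to that slice is therefore defined, and it belongs to $\Lambda$.

Let $\tilde c\in\Lambda$ be the restriction for $g_1=g_3=1$. As $c$ is locally constant on the fibers, $c=\tilde c\circ\pi$ near a general point of this slice, and hence everywhere. The restrictions to the other slices are thus the translates $\tilde c(g_1\,\cdot\,g_3)$. So $\tilde c\in\Lambda_0$, and $\varphi$ satisfies a monic equation over $\Lambda_0$. In particular $\trdeg\Lambda_0=N$.

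\emph{Step 4: a rational addition theorem.}
Write $\Lambda_0=\R(\iota)$ with $\iota=(\iota_1,\dots,\iota_n)$, and let $b_1,b_2,\dots$ be a basis of the vector space $\R[\iota]$. Let $\varphi\in\Lambda_0$. Choose non-empty connected open sets $T,J\subseteq O$ such that $\iota$ is analytic on $J$ and $\varphi$ is analytic on $TJ$. Take them so close to $1$ that $\varphi(g\,\cdot)$ and $\varphi(\cdot\,g')$ lie in $\Lambda_0$ for $g\in T$, $g'\in J$.

For each $g\in T$, the functions $b_i(g')$ and $b_i(g')\varphi(gg')$ of $g'\in J$ are linearly dependent. Proposition \ref{prop:baire} gives a non-trivial relation
\[
\varphi(gg')\textstyle\sum_ic_i(g)b_i(g')=\sum_ic_i'(g)b_i(g').
\]
Here $c_i,c'_i$ are polynomials in right translates of $\varphi$, so they lie in $\Lambda_0$. The sum on the left is not zero, since the $b_i$ are independent. Hence $\varphi(gg')$ is a rational function of $\iota(g)$ and $\iota(g')$. By analytic continuation this holds on $O\times O$.

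\emph{Step 5: the algebraic group.}
Let $V$ be the affine variety with coordinate ring $\R[\iota]$. The image under $\iota$ of any non-empty open set is Zariski dense in $V$. So $V$ has dense real points and is geometrically irreducible. Step 4 gives a rational map $\mu$ from $V\times V$ to $V$ with
\[
\mu(\iota(g),\iota(g'))=\iota(gg').
\]
By density, $\mu$ is associative, and the maps
\[
(x,y)\mapsto(x,\mu(x,y)),\qquad(x,y)\mapsto(\mu(x,y),y)
\]
are dominant. The degree of the first map equals the degree of $\mu(x,\cdot)$ for all $x$ in a dense Zariski open set. For a general $g\in O$, the map $\mu(\iota(g),\cdot)$ has the rational inverse $\mu(\iota(g^{-1}),\cdot)$. So the first map is birational, and likewise the second.

By Theorem \ref{app:weil}, we may replace $(V,\mu)$ by an algebraic group $\GG$ of dimension $N$. Then $\iota$ is an analytic map from a dense open subset of $\Omega$ to $\GG(\R)$, with $\iota(gg')=\iota(g)\iota(g')$ for general $g,g'\in O$. For a fixed general $g'$, the formula $\iota(g)=\iota(gg')\iota(g')^{-1}$ extends $\iota$ analytically to a neighborhood of $1$. It is a local homomorphism there.

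Let $\Sigma_\GG$ be the system on $\GG$ with the left-invariant vector fields $a_\alpha=d\iota(\bar\alpha)$ and the initial state $1$. Then $\tau^*_{\Sigma_\GG}(H)=\rho^*(H\circ\iota)$. Regular local coordinates $y_1,\dots,y_N$ at $1$ form a transcendence basis of $\R(\GG)$. So the series $\tau^*_{\Sigma_\GG}(y_i)$ are algebraically independent, and $A_{bi}$ is algebraic over them. Proposition \ref{prop:reg}, applied to $\Sigma$ and $\Sigma_\GG$, gives Nash germs $H_j$ with $p_j=\tau^*_{\Sigma_\GG}(H_j)$. This proves (ii), with $\dim\GG=N$.

\emph{Step 6: (ii) implies (i).}
Take any realization as in (ii), on a group $\GG'$. Let $A$ be the image under its map $\tau^*$ of the Nash germs at $1$, so that $\trdeg A\le\dim\GG'$. Left translations are Nash maps, so the shifts of $p$ with small times have their components in $A$. By Corollary \ref{cor:fam}(a), $A_{sh}\subseteq\overline A$, which gives (i). Left- and right-invariant vector fields are Nash, so $A_{bi}\subseteq A$ and $N\le\dim\GG'$. With Step 5 and Theorem \ref{thm:prod}, this proves the statement on the least dimension.

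\emph{Step 7: condition (iii).}
Let $\Sigma$ be semi-algebraically reachable and observable, so that the $f_\alpha$ generate $\g$.

Assume (iii). For a fixed pattern and small times, $h_j\circ f^u$ is a Nash germ at $x_0$. It is algebraic over the functions $f_wh_i$ by observability. By reachability, its image under $\tau_\Sigma^*$ is algebraic over $A_{obs}$. This image is $P_j(\cdot\,\rho(u))$. Theorem \ref{app:krener} now gives (R), and hence (ii).

Conversely, assume (i). Then $\dim\g<\infty$, and we have the system $\Sigma_\GG$ of Step 5. Its map $\tau^*$ is injective on Nash germs, since a non-zero Nash germ divides a non-zero polynomial in $y$. The series $\tau^*_\Sigma(x_i)$ of the coordinates of $X$ are algebraically independent and algebraic over $A_{obs}$. Proposition \ref{prop:reg} gives a Nash map germ $\Xi:(\GG(\R),1)\to(X,x_0)$ which carries the trajectories of $\Sigma_\GG$ from $1$ to those of $\Sigma$ from $x_0$. By injectivity, $d\Xi(a_\alpha)=f_\alpha\circ\Xi$. Therefore
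\[
f_\alpha^t(\Xi(g))=\Xi(g\exp ta_\alpha)
\]
for small $t$ and $g\in\GG(\R)$ near $1$. The components of $\Xi$ are algebraically independent, so $\Xi$ is a submersion at points arbitrarily near $1$. Composing with a local Nash section of $\Xi$, we see that $f^t_\alpha$ is Nash on a non-empty open subset of a small ball around $x_0$. Being analytic on the ball, it is Nash there.
\end{IEEEproof}

\begin{example}
Let $\dot x=u-x^q$ on $x>0$, with $q\in\mathbb Q$, $U=\{0,1\}$ and $h=x$. This system is semi-algebraically reachable and observable, and $\g$ is generated by $\partial_x$ and $x^q\partial_x$. If $q$ is not a non-negative integer, $\g$ contains all $x^{q-j}\partial_x$, $j\geq0$. If $q\ge3$ is an integer, it contains all $x^j\partial_x$. In both cases $s=d^*=\infty$, although $d=1$. For $q\in\{0,1,2\}$ we have $\dim\g\le3$ and the flow maps are fractional linear, so $s=d^*\le3$.
\end{example}

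\begin{example}
Neither half of condition (iii) suffices. The vector fields $\partial_x$ and $x^3\partial_x$ have Nash flow maps but generate an infinite-dimensional Lie algebra. On the other hand, the system $\dot x=x$, $\dot y=xy$ with output $y$ and initial state $(1,e)$ has $\dim\g=1$ and the response $p(t)=\exp(e^t)$. Its shift by time $\theta$ is the power $p^{\,c}$ with $c=e^\theta$. Exponents which are linearly independent over $\mathbb Q$ give algebraically independent shifts, so $s=\infty$.

The shifts with $e^\theta\in\mathbb Q$ are all algebraic over $p$. So a dense set of switching times would not be enough in Theorem \ref{thm:main}(i).
\end{example}

\section*{Conclusions}

For Nash systems with finitely many input values, the rows of the Hankel matrix behave differently from the observation algebra. Their derivatives have finite transcendence degree exactly when the response comes locally from a Lie group. This is also when the input can be reversed, or applied twice, within the class of Nash systems. The rows themselves have finite transcendence degree exactly when the response comes locally from a Nash function on an algebraic group. We have not treated global realizations on algebraic groups. We also leave open whether realizability of $u\mapsto p(u^n)$ for a single $n\ge3$ forces $\dim\g<\infty$.

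\appendix

The proofs use the following classical results.

\begin{theorem}[Fliess \cite{F81}; see also {\cite[Ch.~3]{Isi}}]\label{app:fliess}
Let $\dot x=\sum_{i=1}^m\xi_iF_i(x)$, $x(0)=x_0$, $y=h(x)$ have analytic data. For each $C>0$ there is $\epsilon>0$ with the following property. For every piecewise continuous input $\xi$ bounded by $C$, the output on $[0,\epsilon]$ is the sum of the series of iterated integrals of $\xi$ with the coefficients $F_{i_1}\cdots F_{i_k}h(x_0)$.
\end{theorem}

\begin{theorem}[Krener \cite{Kre}]\label{app:krener}
Suppose that the Lie algebra generated by finitely many analytic vector fields $f_\alpha$ spans the tangent space at $x_0$. Then there is a pattern for which $t\mapsto f^u(x_0)$ is a submersion at points arbitrarily near $t=0$.
\end{theorem}

\begin{theorem}[Lie; see {\cite[Ch.~2]{Olv}}]\label{app:lie}
A finite-dimensional Lie algebra of analytic vector fields on an interval is isomorphic to a subalgebra of $\mathfrak{sl}_2(\R)$.
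\end{theorem}

\begin{theorem}[Weil \cite{Weil}]\label{app:weil}
Let $V$ be a geometrically irreducible variety over $\R$ and $\mu$ a rational map over $\R$ from $V\times V$ to $V$. Suppose that $(x,y)\mapsto(x,\mu(x,y))$ and $(x,y)\mapsto(\mu(x,y),y)$ are birational and that $\mu$ is associative. Then there are a connected algebraic group $\GG$ over $\R$ and a birational map over $\R$ from $V$ to $\GG$ which carries $\mu$ to the multiplication.
\end{theorem}

\end{document}
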